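# The Sample Complexity of Reward-Free Branching Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of Reward-Free Exploration (RFE) in the Branching Reinforcement Learning model of Du and Chen (2022), who left a gap in the horizon and the number of states. With $S$ states, $N$ base actions, super actions of size $m\ge2$ and horizon $H$, the minimax number of episodes is

$$\widetilde\Theta\left(\frac{H^3SN}{\varepsilon^2}\Big(1+\frac{S}{H+m}+\frac{\log(1/\delta)}{m}\Big)\right).$$

We prove a lower bound for each term and match all three with an oracle-efficient algorithm, for every $\varepsilon$ up to a constant fraction of $H$. At constant confidence, the earlier upper bound can thus be improved by a factor $\min\{S,H+m\}$ and no further. At high confidence, the earlier bound is false, because the total variance of a trajectory tree can have order $H^3$ rather than $H^2$. When $S\le H+m$, preparing for all reward functions is, up to logarithms, no harder than learning for one known reward function.

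## 1 Introduction

In episodic Reinforcement Learning (RL), an agent usually takes one action per step and follows a single path. Du and Chen (2022) introduced Branching RL for applications such as hierarchical recommendation, where several options are shown together and each accepted option opens its own continuation. The agent selects $m$ base actions at a state. Each is triggered with probability at most $1/m$, and each triggered action creates a successor, so an episode is a random tree.

We study Reward-Free Exploration (RFE) in this model: the agent explores without rewards and must then plan for any reward function. Du and Chen state the upper and lower bounds in the table below and ask for the gap in $H$ and $S$ to be closed. Logarithmic factors in $S,N,H,1/\varepsilon$ and $\log(1/\delta)$ are omitted.

| Result | Episodes, divided by $H^2SN/\varepsilon^2$ |
|---|---|
| Standard RL, $m=1$ (Zhang et al., 2021) | $S+\log(1/\delta)$ |
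| Du and Chen, stated upper bound | $SH+\log(1/\delta)$ |
| Du and Chen, stated lower bound | $\log(1/\delta)$ |
| **This paper, both bounds, $m\ge2$** | $H+\dfrac{SH}{H+m}+\dfrac Hm\log(1/\delta)$ |

Three difficulties arise. (i) The variance bound behind the earlier analysis fails, and inserting the correct total variance into that analysis would multiply the reward-free factor $S$ by a factor $H$. (ii) Separate confidence sets for the base actions miss the averaging that occurs within a super action. (iii) Most trees die early while a few are very large, so visit counts concentrate poorly.

We handle these by separating trigger noise from transition noise, proving concentration jointly over a super action, and measuring the progress of exploration through a Laplace transform. Our contributions are the following.

- We prove the lower bound $\Omega\big(H^3SN(1+\log(1/\delta)/m)/\varepsilon^2\big)$. It holds even when the transitions and the reward are known, and it disproves Theorem 8 of Du and Chen.
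- We prove the lower bound $\Omega\big(H^3S^2N/((H+m)\varepsilon^2)\big)$. It holds even when the trigger probabilities are known.
- We give an algorithm, $\mathtt{SplitRFE}$, that matches the sum of these bounds within two logarithmic factors, with no lower-order terms. For $m=2$ and constant $\delta$, the rate is $H^2SN(H+S)/\varepsilon^2$. The factor $H$ paid for branching and the factor $S$ paid for unknown rewards are therefore added, not multiplied.

The Appendix contains the proofs of the theorems.

## 2 Related Work

**Standard RL-RFE.** Jin et al. (2020) formalize RFE and prove an $\Omega(H^2S^2N/\varepsilon^2)$ lower bound for $N$ actions. Zhang et al. (2021) match it for time-homogeneous transitions by truncating the exploration objective. For time-inhomogeneous transitions, Kaufmann et al. (2021) and Ménard et al. (2021) explore greedily with respect to an error bound, and Ridel and Cohen (2026) show that the latter rate is optimal. Our algorithm takes its $1/n$ bonus and the form of its stopping rule from Ménard et al.

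**Branching RL.** Hahn et al. (2021) study the convergence of model-free learning in branching decision processes. The closest work is that of Du and Chen (2022), which to our knowledge contains the only earlier RFE bounds for this model. We keep their use of a maximization oracle over base actions, and the clipping of trigger estimates mentioned in their appendix.

**Techniques.** Our lower bounds use the tree construction and change of measure found in Domingues et al. (2021), the amplification by self-loops of Azar et al. (2013), and the averaging over $m$-subsets of Lattimore et al. (2018). Combining a tree with nearly orthogonal transition patterns and Fano's inequality is due to Jin et al. (2020). Joint confidence regions over base arms are used for semi-bandits by Combes et al. (2015).

## 3 Problem Formulation

**Branching Markov Decision Process (Branching MDP).** The state space $\mathcal S$ has $S$ elements. One is the ending state $s_\perp$ and the others are *regular*. There are $N$ base actions and a known family $\mathcal A$ of *super actions*, each a set of $m$ base actions. A regular state $s$ and base action $a$ form a *pair*, with trigger probability $q(s,a)$, transition law $p(\cdot|s,a)$ and reward $r(s,a)\in[0,1]$. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$ for $h\in[H]$.

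An episode starts with one node in a fixed state $s_\emptyset$. A node at step $h\le H$ in a regular state $s$ plays $(s,a)$ for each $a\in\pi_h(s)$. Independently, each play is triggered with probability $q(s,a)$. It then earns $r(s,a)$ and creates a node at step $h+1$ with state drawn from $p(\cdot|s,a)$. Nodes in $s_\perp$ do nothing. The agent sees the *outcome* of every play, meaning its trigger indicator and any successor state.

We adopt the assumption of Du and Chen throughout.

**Assumption 1 (Bounded Trigger Probability).** Every pair has $q(s,a)\le1/m$.

**Value Functions.** For regular $s$ and $A\in\mathcal A$, define

$$\rho_{s,A}=\sum_{a\in A}q(s,a)r(s,a),\qquad P_{s,A}=\sum_{a\in A}q(s,a)\,p(\cdot|s,a)+\Big(1-\sum_{a\in A}q(s,a)\Big)\mathbf 1_{s_\perp}.$$

By Assumption 1, $P_{s,A}$ is a probability distribution, and each step has at most one node in expectation. Write $\nu f$ for the mean of $f$ under $\nu$. The expected reward of a subtree satisfies

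$$V_h^\pi(s)=\rho_{s,A}+P_{s,A}V^\pi_{h+1},\qquad A=\pi_h(s),$$

with $V^\pi_{H+1}=0$ and $V_h^\pi(s_\perp)=0$. Thus $0\le V_h^\pi\le H$. We abbreviate $V^\pi=V_1^\pi(s_\emptyset)$ and $V^*=\max_\pi V^\pi$, and call $\pi$ *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$.

**Reward-Free Exploration.** An algorithm plays adaptively chosen policies without seeing rewards, stops after $\tau$ episodes, and outputs a planner $r\mapsto\hat\pi_r$. It is *$(\delta,\varepsilon)$-correct* if on every instance, with probability at least $1-\delta$, the policy $\hat\pi_r$ is $\varepsilon$-optimal for all $r$ simultaneously. Its *sample complexity* is the supremum of $\mathbb E[\tau]$ over instances.

## 4 Variance in the Branching Markov Decision Process

### 4.1 The Size of the Trajectory Tree

Let $\omega_h$ count the nodes in regular states at step $h$, and let $\omega=\sum_{h=1}^H\omega_h$. The following is a classical Galton–Watson calculation (Harris, 1963).

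**Lemma 2 (Second Moment of the Tree Size).** *If $q\equiv1/m$ on all pairs and $p$ is supported on regular states, then every policy has*

$$\mathbb E[\omega^2]=H^2+\Big(1-\frac1m\Big)\frac{(H-1)H(2H-1)}6 .$$

*Proof.* Given the past, $\omega_{h+1}$ is Binomial$(m\omega_h,1/m)$. Hence the increments $\omega_{h+1}-\omega_h$ are martingale differences of variance $1-1/m$. Now use $\omega=H+\sum_{h<H}(H-h)(\omega_{h+1}-\omega_h)$. ∎

**Remark 1.** Lemma 5 of Du and Chen asserts $\mathbb E[\omega^2]\le3H^2$. This fails for all $m\ge2$ and $H\ge14$. Their proof treats two nodes as independent when neither descends from the other, but such nodes can share ancestors below the root.

### 4.2 Trigger Variance and Transition Variance

The variance of the reward plus successor value of one play equals

$$\underbrace{q(1-q)\,(r+pV^\pi_{h+1})^2}_{\text{trigger}}+\underbrace{q\operatorname{Var}_p(V^\pi_{h+1})}_{\text{transition}}.$$

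Since $P_{s,A}$ is a mixture, every function $f$ satisfies

$$\sum_{a\in A}q(s,a)\operatorname{Var}_{p(\cdot|s,a)}(f)\le\operatorname{Var}_{P_{s,A}}(f).\tag{1}$$

**Remark 2.** Summed over a tree, the trigger terms can reach order $H^3$ in expectation. The transition terms sum to at most $H^2$, by (1) and the law of total variance for the ordinary MDP with kernel $P$. So the large variance belongs to the scalar $q$, while the $S$-dimensional vector $p$ carries only the small one.

## 5 Branching Reinforcement Learning with Reward-Free Exploration

### 5.1 Algorithm $\mathtt{SplitRFE}$

For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, set

$$\theta=\frac{\varepsilon}{72H},\qquad L=\log\frac{SNH}\theta,\qquad\Gamma=L+\frac S{H+m}+\frac{\log(1/\delta)}m,$$

$$n_0=\frac{100H\Gamma}\theta,\qquad\bar n=\Big\lceil\frac{mHn_0}\theta\Big\rceil,\qquad K_{\max}=\Big\lceil\frac{7000\,HSN\,\Gamma L}{\theta^2}\Big\rceil .$$

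**Algorithm 1 ($\mathtt{SplitRFE}$).** For $k=1,\dots,K_{\max}$:

1. For each pair, let $n(s,a)$ be its number of plays so far, capped at $\bar n$. Let $J$ be the number of triggers in its first $n(s,a)$ plays. Set $\hat q(s,a)=\min\{J/n(s,a),1/m\}$, with $0/0=0$. Let $\hat p(\cdot|s,a)$ be the empirical law of the $J$ successors, or any law if $J=0$.
2. Set $b(s,a)=\dfrac{2n_0}{n(s,a)+n_0}\,\mathbf 1\{n(s,a)<\bar n\}$.
3. Starting from $B_{H+1}=0$ and $B_h(s_\perp)=0$, compute for $h=H,\dots,1$ and regular $s$
$$B_h(s)=\min\Big\{1,\ \max_{A\in\mathcal A}\sum_{a\in A}\big(b(s,a)+\hat q(s,a)\,\hat p(\cdot|s,a)B_{h+1}\big)\Big\}.$$
Let $\pi_h^k(s)$ attain the inner maximum.
4. If $B_1(s_\emptyset)\le6\theta$, exit the loop. Otherwise play $\pi^k$ for one episode.

Return the last estimates $(\hat q,\hat p)$. For a reward $r$, the planner outputs an optimal policy of this model.

**Computation Efficiency.** Steps 2 and 3 take $O(HS^2N)$ operations and at most $HS$ calls to an oracle that maximizes a linear function over $\mathcal A$.

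### 5.2 Sample Complexity Upper Bound

**Theorem 3 (Sample Complexity Upper Bound).** *For every $m$, $\mathcal A$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, $\mathtt{SplitRFE}$ is $(\delta,\varepsilon)$-correct and plays at most*

$$K_{\max}=O\left(\frac{H^3SN}{\varepsilon^2}\Big(L+\frac S{H+m}+\frac{\log(1/\delta)}m\Big)L\right)$$

*episodes.*

**Remark 3.** At constant $\delta$, the bound stated by Du and Chen is $\widetilde O(H^3S^2N/\varepsilon^2)$ for $m\ge2$. Up to logarithms, Theorem 3 is smaller by a factor $\min\{S,H+m\}$.

**Upper Bound Analysis.** We first bound the one-step error of a whole super action by a small multiple of a variance plus the bonus. A quadratic potential cancels the variance, which shows that $B_1$ controls the value error for every reward. The same potential bounds the Laplace transform of the total bonus collected by a tree. This gives a guaranteed rate of progress without any concentration of visit counts.

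### 5.3 Sample Complexity Lower Bounds

In this subsection, $\mathcal A$ consists of all $m$-subsets of the base actions, and

$$m\ge2,\quad N\ge4m,\quad S\ge6,\quad H\ge2\log_2S,\quad\varepsilon\le H/500,\quad\delta\le1/16.\tag{2}$$

All implied constants are universal.

**Theorem 4 (Trigger Lower Bound).** *Under (2), every $(\delta,\varepsilon)$-correct algorithm has sample complexity*

$$\Omega\left(\frac{H^3SN}{\varepsilon^2}\Big(1+\frac{\log(1/\delta)}m\Big)\right).$$

*This remains true if the algorithm is told $p$ and need only succeed for one reward function given in advance.*

**Theorem 5 (Transition Lower Bound).** *There is a constant $C$ such that, under (2) and $S\ge C\log N$, every $(\delta,\varepsilon)$-correct algorithm has sample complexity*

$$\Omega\left(\frac{H^3S^2N}{(H+m)\,\varepsilon^2}\right).$$

*This remains true if the algorithm is told that $q\equiv1/m$.*

**Remark 4.** Under (2), Theorems 3–5 determine the minimax sample complexity within a factor $O(L^2)$. If $S<C\log N$, then $S/(H+m)=O(L)$, so Theorem 4 alone suffices. It also suffices when $S\le H+m$. In that regime RFE is no harder, up to logarithms, than learning for one known reward.

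**Lower Bound Analysis.** For Theorem 4, we lower trigger probabilities on self-loops by a relative amount of order $\varepsilon/H^2$. The effect compounds over generations and changes the value by order $\varepsilon$, yet an episode reveals only $O(\varepsilon^2/H^3)$ information. For Theorem 5, one base action moves only a $1/m$ fraction of the population per step. It takes a group of $\lceil m/H\rceil$ base actions to move a constant fraction within the horizon. We hide an $S$-dimensional pattern in each such group, and each pattern costs order $SH^2/\varepsilon^2$ episodes.

**Corollary 6.** *The guarantee in Theorem 8 of Du and Chen (2022) cannot be met by any algorithm.*

*Proof.* That theorem asserts correctness and, with probability $1-\delta$, at most

$$O\big(H^2SN\varepsilon^{-2}\,\Lambda\log^2(\Lambda HSN/\varepsilon)\big)\text{ episodes},\qquad\Lambda=\log(SN/\delta)+S\log(em^H).$$

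Take $m=2$, $N=8$, $S=6$, $\varepsilon=1$ and $\delta=e^{-H}$. Halting at this budget gives an algorithm that uses $O(H^3\log^2H)$ episodes and fails on a given reward with probability at most $2\delta$. Theorem 4 requires $\Omega(H^4)$ episodes, a contradiction for large $H$. ∎

**Remark 5.** The lower bound $\Omega(H^2SN\varepsilon^{-2}\log(1/\delta))$ of Du and Chen follows from Theorem 4 when $m\le H$. By Theorem 3, it does not extend to $m\gg HL$ as $\delta\to0$.

## 6 Conclusion and Future Work

We have determined the dependence of reward-free branching RL on $S,N,H,m,\varepsilon$ and $\delta$, up to two logarithmic factors. Trigger estimation and transition estimation make separate, additive contributions.

Removing the remaining logarithms is open. Our lower bounds concern the family of all $m$-subsets, and particular families $\mathcal A$ may admit smaller rates. It would also be useful to know the rate when Assumption 1 is weakened to $\sum_{a\in A}q(s,a)\le1$ for all $A\in\mathcal A$.

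# Appendix

## A Proof of the Sample Complexity Upper Bound

Let $\mathcal F$ be the set of functions $f:\mathcal S\to[0,1]$ with $f(s_\perp)=0$. Because of the clipping, the estimated model satisfies Assumption 1. We write $\hat\rho,\hat P,\hat V$ for its quantities. Put

$$b_{s,A}=\sum_{a\in A}b(s,a),\qquad\xi_{s,A}=\frac{2\theta}H+b_{s,A}.$$

Subscripts $s,A$ are dropped when they are fixed.

### A.1 Concentration

Call the estimates *accurate* if, for all regular $s$, all $A\in\mathcal A$ and all $f\in\mathcal F$,

$$\sum_{a\in A}|\hat q(s,a)-q(s,a)|\le\xi,\qquad|(\hat P-P)f|\le\theta\min\{\operatorname{Var}_P f,\operatorname{Var}_{\hat P}f\}+\xi.\tag{3}$$

**Lemma 7 (Joint Concentration).** *With probability at least $1-\delta/2$, the estimates are accurate in every iteration.*

*Proof.* We use Theorem I.3 of Agrawal (2020) in the following form. If $\hat\nu$ is the empirical law of $j$ independent draws from a law $\nu$ on $t$ points, then

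$$\mathbb E\exp\big(\tfrac j2\operatorname{KL}(\hat\nu\|\nu)\big)\le2^{t-1}.\tag{4}$$

We also use the standard inequality $D(\hat\nu,\nu):=\sum_i(\sqrt{\hat\nu_i}-\sqrt{\nu_i})^2\le\operatorname{KL}(\hat\nu\|\nu)$.

Draw in advance an i.i.d. sequence of outcomes for each pair, and let plays read these sequences in breadth-first order. Fix $s$, $A$ and counts $(n_a)_{a\in A}\in[\bar n]^m$. Let $J_a,\hat q_a,\hat p_a$ be computed from the first $n_a$ outcomes of $(s,a)$, and let $q_a,p_a$ be the true parameters. Set

$$U=\sum_{a\in A}\frac1{n_a},\qquad x=\log\frac{4S(N\bar n)^m}\delta\ge m\log2 .$$

**Step 1: Triggers.** Let $\mathrm{kl}_a$ be the divergence of Bernoulli$(J_a/n_a)$ from Bernoulli$(q_a)$. Both $\hat q_a$ and $q_a$ are at most $1/m$, and clipping moves the estimate toward $q_a$. Hence

$$(\hat q_a-q_a)^2\le\frac4m\big(\sqrt{\hat q_a}-\sqrt{q_a}\big)^2\le\frac4m\mathrm{kl}_a .$$

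By (4), independence and Markov's inequality, $\sum_an_a\mathrm{kl}_a\le2(m\log2+x)\le4x$ except with probability $e^{-x}$. Cauchy–Schwarz then gives

$$\sum_a|\hat q_a-q_a|\le4\sqrt{xU/m}.\tag{5}$$

Let $w_a=\min\{q_a,\hat q_a\}$ and $R(f)=\sum_aw_a(\hat p_a-p_a)f$. For $f\in\mathcal F$,

$$|(\hat P-P)f|\le|R(f)|+\sum_a|\hat q_a-q_a|.\tag{6}$$

Note that $w_a\le\min\{1/m,J_a/n_a\}$. In the next two steps we condition on $(J_a)$ and omit terms with $J_a=0$, which vanish.

**Step 2: Transitions when $m\ge H$.** For fixed $f$, $R(f)$ is a sum of independent centered variables whose squared ranges total at most $\sum_aw_a^2/J_a\le U/m$. Apply Hoeffding's inequality at the $2^{S-1}$ vertices of $\mathcal F$, and use the convexity of $|R|$. Except with probability $e^{-x}$,

$$|R(f)|\le\sqrt{(S+x)U/m}\quad\text{for all }f\in\mathcal F.\tag{7}$$

**Step 3: Transitions when $m<H$.** Put $D_a=D(\hat p_a,p_a)$ and $\gamma_a=(J_aD_a-2S)_+$. By (4), $\mathbb Ee^{\gamma_a/2}\le1+e^{-S}2^{S-1}\le2$. As in Step 1, $\sum_a\gamma_a\le4x$ except with probability $e^{-x}$.

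Let $(\nu,\nu')$ be either ordering of $(p_a,\hat p_a)$. Then

$$|(\hat p_a-p_a)f|\le\min\big\{\sqrt{D_a},\ 2\sqrt{D_a\operatorname{Var}_\nu f}+D_a\big\}.$$

The first bound is Cauchy–Schwarz applied to $f-\frac12$. For the second, integrate $f-\nu f$ against

$$\nu'-\nu=2\sqrt\nu\,(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$$

and apply Cauchy–Schwarz to the first term.

If $J_aD_a\le4S$, then $w_aD_a\le4S/n_a$, and the second bound gives

$$w_a|(\hat p_a-p_a)f|\le\theta w_a\operatorname{Var}_\nu f+\frac{8S}{\theta n_a}.$$

Otherwise $J_aD_a\le2\gamma_a$, and the first bound gives $w_a|(\hat p_a-p_a)f|\le\sqrt{2\gamma_a/(mn_a)}$. Sum over $a$, and apply (1) to either the true or the estimated model. For all $f\in\mathcal F$,

$$|R(f)|\le\theta\min\{\operatorname{Var}_Pf,\operatorname{Var}_{\hat P}f\}+\frac{8SU}\theta+3\sqrt{xU/m}.\tag{8}$$

**Step 4: Combining the bounds.** Apply $c\sqrt y\le\theta/H+c^2Hy/(4\theta)$ to (5)–(8). Use $1/m\le2/(H+m)$ in the case of Step 2, and $1\le2H/(H+m)$ in the case of Step 3. Both inequalities in (3) follow with $\xi$ replaced by

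$$\frac\theta H+\frac{16H}\theta\Big(\frac S{H+m}+\frac xm\Big)U.\tag{9}$$

Since $\bar n\le200mH^2\Gamma/\theta^2$ and $m\le N$,

$$\frac xm\le\log800+2L+\log\Gamma+\frac{\log(1/\delta)}m .$$

As $\Gamma\ge\log72$, the bracket in (9) is at most $\log 800+3\Gamma\le5\Gamma$. So (9) is at most $\theta/H+n_0U$. A union bound over at most $S(N\bar n)^m$ choices of $(s,A,(n_a))$ has total failure probability at most $\delta/2$.

Now consider the actual counts in an iteration. If some $n_a\le n_0$, then $b_{s,A}\ge1$ and (3) is trivial. Otherwise $n_0/n_a\le b(s,a)$ when $n_a<\bar n$, and $n_0/n_a\le\theta/(mH)$ when $n_a=\bar n$. Thus $\theta/H+n_0U\le\xi$. ∎

### A.2 Estimation Error

**Lemma 8 (Estimation Error).** *If the estimates are accurate, then for all $\pi$ and $r$,*

$$|\hat V^\pi-V^\pi|\le H\big(12\theta+4B_1(s_\emptyset)\big).$$

*Proof.* Let $v_h=V_h^\pi/H$ and $\hat v_h=\hat V^\pi_h/H$, which lie in $\mathcal F$. Fix $\sigma\in\{-1,1\}$ and define

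$$g_h=\sigma(v_h-\hat v_h)+2\theta v_h^2 .$$

At a regular state $s$, with $A=\pi_h(s)$, put $W=\operatorname{Var}_{\hat P}(v_{h+1})$ and

$$e=v_h(s)-\hat\rho/H-\hat Pv_{h+1}=(\rho-\hat\rho)/H+(P-\hat P)v_{h+1}.$$

By (3), $|e|\le\theta W+2\xi$. Also,

$$v_h(s)^2-\hat Pv_{h+1}^2=v_h(s)^2-(\hat Pv_{h+1})^2-W\le2(1/H+|e|)-W.$$

Since $1+4\theta\le2$, the variance cancels:

$$g_h(s)-\hat Pg_{h+1}\le(1+4\theta)|e|+\frac{4\theta}H-2\theta W\le\frac{12\theta}H+4b_{s,A}.\tag{10}$$

We show by backward induction that $g_h\le12\theta(H-h+1)/H+4B_h$. This holds at $h=H+1$ and at $s_\perp$. If $B_h(s)=1$, it follows from $g_h\le2$. Otherwise $b_{s,A}+\hat PB_{h+1}\le B_h(s)$, and it follows from (10). Taking $h=1$ and both signs $\sigma$ finishes the proof. ∎

### A.3 Progress of Exploration

Put $\lambda=\theta/H$. Let $Y_k$ be the sum of $b(s,a)$ over all plays in episode $k$, using the bonuses computed before that episode.

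**Lemma 9 (Laplace Transform of the Collected Bonus).** *Condition on a history after which the estimates are accurate and episode $k$ is played. Then $\mathbb E\,e^{-4\lambda Y_k}\le e^{-\theta^2/H}$.*

*Proof.* Let $\phi(y)=y+2\theta y^2$ and $\Phi_h=\phi(B_h)$. Fix a regular $s$, let $A=\pi_h^k(s)$, and put $W=\operatorname{Var}_P(B_{h+1})$. By the choice of $A$ and (3),

$$B_h(s)\le PB_{h+1}+\theta W+b_{s,A}+\xi .$$

The function $\phi$ is increasing and 2-Lipschitz on $[0,1]$, and $\phi(PB_{h+1})=P\Phi_{h+1}-2\theta W$. Therefore

$$\Phi_h(s)\le P\Phi_{h+1}+4b_{s,A}+4\lambda.\tag{11}$$

Let $F_h(s)=\mathbb E\,e^{-4\lambda Y}$, where $Y$ is the bonus collected by a subtree rooted at step $h$ in state $s$. Then $F_{H+1}=1$ and $F_h(s_\perp)=1$. The children of a node generate independent subtrees, so

$$F_h(s)=e^{-4\lambda b_{s,A}}\prod_{a\in A}\big(1-q_a\,p_a(1-F_{h+1})\big)\le\exp\big(-4\lambda b_{s,A}-P(1-F_{h+1})\big).\tag{12}$$

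Set $c_h=5\lambda(H-h+1)$. We claim that $F_h\le e^{-\lambda(\Phi_h-c_h)}$, which is clear at $h=H+1$ and at $s_\perp$.

Assume the claim at step $h+1$, and put $\Psi=(\Phi_{h+1}-c_{h+1})_+$. Since also $F_{h+1}\le1$, we have $F_{h+1}\le e^{-\lambda\Psi}$. As $\Psi^2\le2$,

$$1-F_{h+1}\ge\lambda\Psi-\lambda^2\Psi^2/2\ge\lambda(\Phi_{h+1}-c_{h+1}-\lambda).$$

Substituting into (12) and using (11) proves the claim at step $h$.

Finally, $c_1=5\theta$, while $\Phi_1(s_\emptyset)\ge B_1(s_\emptyset)>6\theta$ because the episode is played. ∎

### A.4 Proof of Theorem 3

Let $Z_k=\min\{1,4\lambda Y_k\}$. For a pair $z$, let $n_k(z)$ be its capped count before episode $k$, and let $X_k(z)$ be its number of plays in that episode. Since $8\lambda n_0=800\Gamma\ge1$,

$$Z_k\le800\Gamma\sum_z\min\Big\{1,\frac{X_k(z)}{n_k(z)+n_0}\Big\}\mathbf 1\{n_k(z)<\bar n\}.$$

Fix $z$ and sum over $k$. The episode in which $z$ reaches the cap contributes at most 1. The other terms telescope after applying $\min\{1,y\}\le\log_2(1+y)$. The total is at most $1+\log_2(1+\bar n/n_0)\le2L$. Hence, on every run,

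$$\sum_kZ_k\le1600\,SN\Gamma L.\tag{13}$$

Let $I_k$ indicate that episode $k$ is played and starts with accurate estimates. It is determined before that episode. When $I_k=1$, Lemma 9 gives, conditionally on the past,

$$\mathbb EZ_k\ge1-e^{-\theta^2/H}\ge\frac{\theta^2}{2H},\qquad\mathbb Ee^{-Z_k}\le1-\tfrac12\mathbb EZ_k\le e^{-\theta^2/(4H)}.$$

So $\exp\big(\sum_{j\le k}I_j(\theta^2/(4H)-Z_j)\big)$ is a supermartingale. By (13) and Markov's inequality,

$$\Pr[I_1=\dots=I_{K_{\max}}=1]\le\exp\Big(1600SN\Gamma L-\frac{K_{\max}\theta^2}{4H}\Big)\le e^{-150SN\Gamma L}\le\frac\delta2 .$$

The last step uses $N\Gamma\ge\log(2/\delta)$, which holds because $N\ge m$.

Combining this with Lemma 7, with probability at least $1-\delta$ the algorithm exits with accurate estimates and $B_1(s_\emptyset)\le6\theta$. Lemma 8 then gives $|\hat V^\pi-V^\pi|\le36\theta H=\varepsilon/2$ for all $\pi$ and $r$. Every optimal policy of the estimated model is therefore $\varepsilon$-optimal. ∎

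## B Proofs of the Sample Complexity Lower Bounds

### B.1 Common Construction

Fix an algorithm with sample complexity $K<\infty$. Let $X(s,a)$ be its total number of plays of $(s,a)$, and let $\mathbb P_{\mathcal M}$ be the law of its stopped history and output on instance $\mathcal M$. If $\nu_{s,a}$ and $\nu'_{s,a}$ are the outcome laws in $\mathcal M$ and $\mathcal M'$, the chain rule and Wald's identity give

$$\operatorname{KL}(\mathbb P_{\mathcal M}\|\mathbb P_{\mathcal M'})=\sum_{s,a}\mathbb E_{\mathcal M}[X(s,a)]\operatorname{KL}(\nu_{s,a}\|\nu'_{s,a}).\tag{14}$$

Whether an episode is played is decided before it starts. So a count with conditional mean at most $c$ in each episode has total mean at most $cK$.

Choose $n=2^d$ with $S/6<n\le S/3$. Our instances use the following $3n$ states:

- a complete binary tree of states with root $s_\emptyset$ and leaves $x_1,\dots,x_n$;
- sink states $z_1,\dots,z_n$, which are reachable only in Section B.3;
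- the ending state $s_\perp$.

Any remaining states are unreachable. At internal states of the tree, $q=1/m$. In the *steerable tree*, base actions $1,\dots,m$ lead to the left child and all others lead to the right child. In the *blind tree*, every base action leads to a uniformly random child.

Let $\mu_i(\pi)$ be the expected number of nodes in state $x_i$ at step $d+1$, so that $\sum_i\mu_i=1$. In the steerable tree, any chosen $\mu_i$ can be made 1. In the blind tree, $\mu_i=1/n$ for every policy. There remain $T=H-d\ge H/2$ steps.

### B.2 Proof of Theorem 4

Let every triggered action at a leaf return to that leaf. The reward is 1 at the leaves and 0 elsewhere. Put $\Delta=128\varepsilon/H\le1/2$. Each pair at a leaf is either *good*, with $q=1/m$, or *bad*, with $q=(1-\Delta/H)/m$. Bounding KL by $\chi^2$ and using $m\ge2$,

$$\operatorname{KL}(\text{bad}\,\|\,\text{good})\le\frac{(\Delta/(Hm))^2}{(1/m)(1-1/m)}\le\kappa:=\frac{2\Delta^2}{H^2m}.$$

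**Step 1: Near-optimal policies use good pairs.** Define

$$y_{i,a}(\pi)=\sum_{t=1}^T\frac{2(T-t+1)}{T(T+1)}\mathbf 1\{a\in\pi_{d+t}(x_i)\},\qquad\operatorname{score}(\pi)=\frac1m\sum_{(x_i,a)\text{ good}}\mu_i\,y_{i,a}.$$

Then $0\le y_{i,a}\le1$ and $\sum_ay_{i,a}=m$. Let $\beta_{i,t}$ be the fraction of bad actions in $\pi_{d+t}(x_i)$. Using $e^{-y}\le1-y/2$ on $[0,1]$,

$$V^\pi=\sum_i\mu_i\sum_{t=1}^T\prod_{j\le t}\Big(1-\frac{\Delta\beta_{i,j}}H\Big)\le T-\frac{\Delta T(T+1)}{4H}\big(1-\operatorname{score}(\pi)\big).$$

The coefficient on the right is at least $\Delta H/16=8\varepsilon$. So on any instance with $V^*=T$, every $\varepsilon$-optimal policy has score at least $7/8$.

**Step 2: The term $H^3SN/\varepsilon^2$.** Use the blind tree. Independently at each leaf, let a uniformly random set of $m$ base actions be good. Then $V^*=T$, so the output policy has expected score at least $\frac78\cdot\frac{15}{16}>\frac45$.

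Fix $i$. Generate its good set as $\Pi\cup\{a\}$, where $\Pi$ is a uniform $(m-1)$-set and $a$ is uniform outside $\Pi$. Given the good set, $a$ is uniform in it. Leaf $i$ therefore contributes $\mathbb E[y_{i,a}]/n$ to the expected score.

Condition on $\Pi$ and on the other leaves. Let $\mathcal M^-$ be the instance in which only $\Pi$ is good at $x_i$, and let $\mathcal M^a$ be the one in which $a$ is good too. By (14) and Pinsker's inequality,

$$\mathbb E_{\mathcal M^a}[y_{i,a}]\le\mathbb E_{\mathcal M^-}[y_{i,a}]+\sqrt{\kappa\,\mathbb E_{\mathcal M^-}[X(x_i,a)]/2}.$$

In the blind tree, $\sum_a\mathbb E_{\mathcal M^-}[X(x_i,a)]\le mHK/n$. Average over the $N-m+1\ge3N/4$ choices of $a$ using Jensen's inequality, and then over $i$:

$$\frac45\le\frac{4m}{3N}+\sqrt{\frac{4\Delta^2K}{3HnN}}\le\frac13+\sqrt{\frac{4\Delta^2K}{3HnN}}.$$

Hence $K\ge HnN/(7\Delta^2)=\Omega(H^3SN/\varepsilon^2)$.

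**Step 3: The confidence term.** Use the steerable tree, and fix $G=\lfloor N/m\rfloor$ disjoint super actions. In $\mathcal M_0$, all pairs at the leaves are bad. In $\mathcal M_{i,j}$, exactly the pairs of the $j$-th super action at $x_i$ are good, so $V^*=T$.

Let $E_{i,j}$ be the event that the output has score at least $7/8$ for $\mathcal M_{i,j}$. Then $\mathbb P_{\mathcal M_{i,j}}(E_{i,j}^c)\le\delta$. The $nG$ scores of a policy sum to at most 1, so these events are disjoint. All but at most one therefore satisfy $\mathbb P_{\mathcal M_0}(E_{i,j}^c)\ge1/2$. For each of those, the data-processing inequality gives

$$\operatorname{KL}(\mathbb P_{\mathcal M_0}\|\mathbb P_{\mathcal M_{i,j}})\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$

The instances modify disjoint sets of pairs. By (14), their divergences sum to at most $\kappa mHK=2\Delta^2K/H$. Thus

$$K\ge\frac{(nG-1)H\log(1/\delta)}{8\Delta^2}=\Omega\Big(\frac{H^3SN\log(1/\delta)}{m\,\varepsilon^2}\Big).$$

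Within each of Steps 2 and 3, $p$ and $r$ are the same in all instances, so revealing them does not help. The larger of the two bounds is at least half their sum. ∎

### B.3 Proof of Theorem 5

Use the steerable tree, with $q=1/m$ on all pairs. Set

$$\Delta=\frac{500\varepsilon}H\le1,\qquad g=\Big\lceil\frac mH\Big\rceil,\qquad\alpha=\frac m{gH}\le1,\qquad G=\Big\lfloor\frac{N-m}g\Big\rfloor .$$

Since $g\le m$ and $g\le(H+m)/H$, we have $G\ge3NH/(8(H+m))$. Choose $G$ disjoint groups of size $g$ among base actions $m+1,\dots,N$. A *block* consists of a leaf and a group, so there are $nG$ blocks.

**Step 1: A code.** Write $\langle u,u'\rangle=\frac1n\sum_lu(l)u'(l)$, and let $\zeta=1/200$. Consider the vectors $(v,-v)$ with $v\in\{-1,1\}^{n/2}$. By Hoeffding's inequality, at most a fraction $2e^{-\zeta^2n/4}$ of them have absolute inner product above $\zeta$ with a given one.

Greedy selection therefore yields at least $\frac12e^{\zeta^2n/4}$ zero-sum codewords, with $|\langle u,u'\rangle|\le\zeta$ for any two distinct ones. If $S\ge C\log N$ with $C$ large enough, then $2nN\lceil e^{\zeta^2n/8}\rceil\le e^{\zeta^2n/4}$. So we can give each block $b$ a set $\mathcal C_b$ of at least $e^{\zeta^2n/8}$ codewords, with these sets disjoint. We may also assume $H\ge10$.

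**Step 2: The instances.** For $u=(u_b)\in\mathcal U:=\prod_b\mathcal C_b$, define $\mathcal M_u$ as follows.

- A triggered action of block $b$ stays at its leaf with probability $1-\alpha$. It *exits* to the sink $z_l$ with probability $\alpha(1+\Delta u_b(l))/n$.
- Every other triggered action at a leaf or sink stays in its state.

Let $\mathcal M_0$ be the same instance with $\Delta=0$.

For a zero-sum vector $f\in[-1,1]^n$, let the reward $r_f$ be $(1+f(l))/2$ at $z_l$ and $1/2$ at all other regular states. Let $t_b(\pi)$ be the expected number of nodes in sink states, at steps up to $H$, whose lineage exited through block $b$. This number does not depend on $u$. Each step has exactly one node in expectation, so $\sum_bt_b(\pi)\le H$ and

$$V_u^\pi(r_f)=\frac H2+\frac\Delta2\sum_bt_b(\pi)\langle u_b,f\rangle.\tag{15}$$

Two policies will serve as comparisons. The first plays $\{1,\dots,m\}$ at the leaves and has $t_b=0$ for every $b$. The second steers to the leaf of a chosen block $b$, and there repeatedly plays its group together with $m-g$ actions from $\{1,\dots,m\}$. A fraction $g\alpha/m=1/H$ of the expected leaf population then exits at each step. This policy uses no other block, and

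$$t_b=\sum_{j=0}^{T-1}\big(1-(1-1/H)^j\big)\ge\frac{T(T-1)}{4H}\ge\frac H{20}.\tag{16}$$

**Step 3: A planner is correct for at most one instance.** Let $u\ne u'$. Choose $b$ with $u_b\ne u'_b$, and put $f=(u_b-u'_b)/2$. Then

$$\langle u_b,f\rangle=-\langle u'_b,f\rangle\ge(1-\zeta)/2\ge2/5 .$$

Every other block, in either instance, has a codeword whose inner product with $f$ is at most $\zeta$ in absolute value. In (15), the contributions of $b$ cancel between the two instances. Hence every policy satisfies

$$V_u^\pi(r_f)+V_{u'}^\pi(r_f)\le H+\Delta H/200 .$$

The comparison policies and (16) give $V_u^*(r_f)\ge H/2+\Delta H/100$ and $V_{u'}^*(r_f)\ge H/2$. So the two suboptimalities of any policy sum to at least $\Delta H/200>2\varepsilon$. No policy is $\varepsilon$-optimal for $r_f$ in both instances. The output of a $(\delta,\varepsilon)$-correct algorithm therefore identifies $u$ with probability at least $1-\delta$.

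**Step 4: Information.** A play in a block exits with probability $\alpha/m$. Bounding KL by $\chi^2$, its outcome has divergence at most $(\alpha/m)\Delta^2$ between $\mathcal M_u$ and $\mathcal M_0$. All other plays have divergence zero.

An episode has at most one exit in expectation. Indeed, each exit contributes one expected node at step $H+1$, where the total expected population is 1. So (14) gives $\operatorname{KL}(\mathbb P_{\mathcal M_u}\|\mathbb P_{\mathcal M_0})\le K\Delta^2$.

For uniform $u\in\mathcal U$, the mutual information between $u$ and the output is thus at most $K\Delta^2$. Fano's inequality yields

$$K\Delta^2\ge(1-\delta)\log|\mathcal U|-\log2,\qquad\log|\mathcal U|\ge\frac{\zeta^2n^2G}8 .$$

For $C$ large enough, we conclude that

$$K=\Omega\Big(\frac{n^2G}{\Delta^2}\Big)=\Omega\Big(\frac{H^3S^2N}{(H+m)\,\varepsilon^2}\Big).\qquad∎$$
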